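# A sharp bound for locating the limit of the projection and contraction method

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction method with relaxation factor $0<\gamma<2$ converges to a solution of every solvable monotone linear variational inequality. We ask how well this solution can be predicted, with the error measured relative to the initial distance from the solution set. A nonexpansive function of the starting point predicts it with error $\sqrt{\gamma/2}$. This constant cannot be lowered, even for linear complementarity problems. For rational complementarity problems, rational $\frac12<\gamma<2$ and the method in exact arithmetic, the same constant is a complexity threshold. Every larger error is attainable in polynomial space. Every smaller error requires exponential deterministic time, already in a fixed dimension, and is not attainable in polynomial space unless PSPACE = EXPTIME.

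*Keywords:* Linear variational inequality; Linear complementarity problem; Projection; Lower bound

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, let $q\in\mathbb R^n$, and let $M$ be positive semidefinite. Here and below, definiteness does not imply symmetry. We study the problem

$$\text{(LVI)}\qquad u\in\Omega,\qquad (v-u)^T(Mu+q)\ge0\quad\text{for all }v\in\Omega, \tag{1}$$

and its special case

$$\text{(LCP)}\qquad u\ge0,\qquad Mu+q\ge0,\qquad u^T(Mu+q)=0. \tag{2}$$

The solution set $\Omega^*$ is closed and convex, and is assumed to be nonempty. Norms are Euclidean unless marked otherwise, and $P_\Omega$ is the projection onto $\Omega$.

He [7] introduced a projection and contraction method for (LVI). He proved that its iterates approach every solution monotonically and converge to one solution $u^\infty$, linearly in the case of (LCP). Related methods appear in [15] and iteration bounds in [3]. About the position of $u^\infty$, the contraction property gives

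$$\|u^\infty-P_{\Omega^*}(u^0)\|\le \operatorname{dist}(u^0,\Omega^*). \tag{3}$$

We determine how far (3) can be improved. With a better centre, which is still nonexpansive in $u^0$, the factor $1$ on the right becomes $\sqrt{\gamma/2}$, where $\gamma$ is the relaxation factor (Theorem 2). For the basic method this is $1/\sqrt2$. An example shows that no smaller factor works for all problems (Theorem 3). For $\gamma>\frac12$, a smaller factor cannot be reached by any deterministic algorithm in subexponential time (Theorem 5), although a solution of (LCP) can be found in polynomial time [11].

Predicting the path or output of an algorithm is known to be PSPACE-hard for simplex methods [1, 5], the Lemke–Howson method [6] and online gradient descent [2]. These are the closest published results known to us. In contrast to them, our time bound uses no complexity assumption, and we identify the accuracy at which prediction in polynomial space ends, unless PSPACE = EXPTIME.

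## 2. The method

Put

$$e(u)=u-P_\Omega[u-(Mu+q)],\qquad d(u)=(I+M^T)e(u).$$

The zeros of $e$ are the solutions of (LVI).

**PC Algorithm** [7]. Given $u^0\in\mathbb R^n$ and $0<\gamma<2$, let

$$u^{k+1}=u^k-s_kd(u^k),\qquad s_k=\gamma\,\frac{\|e(u^k)\|^2}{\|d(u^k)\|^2}. \tag{4}$$

If $u^k\in\Omega^*$, we set $s_k=\gamma$ and the sequence becomes stationary. Thus $s_k\ge\gamma/\|I+M\|^2$ always. The basic method has $\gamma=1$, and [7] recommends $\gamma\ge1$.

We need the familiar two-point form of [7, Theorem 1].

**Lemma 1.** *For all $u,v\in\mathbb R^n$,*

$$(u-v)^T(d(u)-d(v))\ge\|e(u)-e(v)\|^2. \tag{5}$$

**Proof.** The vector $e(u)-Mu-q$ is normal to $\Omega$ at $u-e(u)$. Write $\Delta u=u-v$ and $\Delta e=e(u)-e(v)$. Monotonicity of the normal cone gives $(\Delta e-M\Delta u)^T(\Delta u-\Delta e)\ge0$. Expand this and use $\Delta u^TM\Delta u\ge0$. □

Taking $v=u^*\in\Omega^*$ gives

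$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(2-\gamma)s_k\|e(u^k)\|^2, \tag{6}$$

and $u^k\to u^\infty\in\Omega^*$ as in [7].

We compare (4) with the *flow* $w'(t)=-d(w(t))$. It exists for all $t\ge0$ because $d$ is Lipschitz continuous. By (5),

$$\tfrac{d}{dt}\|w-u^*\|^2\le-2\|e(w)\|^2. \tag{7}$$

Hence $w(t)$ has a cluster point in $\Omega^*$, and by (7) it converges to that point. Denote the limit by $w^\infty(u)$ when $w(0)=u$. By (5), the distance between two trajectories never increases. So the map $w^\infty(\cdot)$ is nonexpansive. Comparing a trajectory with its time shifts shows also that $\|d(w(t))\|$ is nonincreasing.

## 3. Location of the limit

The next proof treats the step number and the time as independent variables, in the spirit of Kobayashi [9]. Exponential waiting times link them. Such times are used for another purpose in [4].

**Theorem 1.** *Let $u^*\in\Omega^*$ and $w^\infty=w^\infty(u^0)$. Then*

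$$\|u^\infty-w^\infty\|^2\le\frac{\gamma}{2-\gamma}\Big(\|u^0-u^*\|^2-\max\{\|u^\infty-u^*\|^2,\|w^\infty-u^*\|^2\}\Big). \tag{8}$$

**Proof.** Let $\phi_k(t)=\|u^k-w(t)\|^2$ and $e^k=e(u^k)$. By (4) and (5),

$$\begin{aligned}\phi_{k+1}(t)-\phi_k(t)+s_k\phi_k'(t)&=-2s_k(u^k-w)^T(d(u^k)-d(w))+\gamma s_k\|e^k\|^2\\&\le s_k\big(\gamma\|e^k\|^2-2\|e^k-e(w(t))\|^2\big).\end{aligned} \tag{9}$$

Let $\tau_0=0$, and let the increments $\tau_{k+1}-\tau_k$ be independent exponential random variables with means $s_k$. If $\psi$ has a bounded continuous derivative, integration by parts gives

$$\mathbb E\psi(\tau_{k+1})-\mathbb E\psi(\tau_k)=s_k\,\mathbb E\psi'(\tau_{k+1}). \tag{10}$$

At $t=\tau_{k+1}$, the left side of (9) therefore has expectation $\mathbb E\phi_{k+1}(\tau_{k+1})-\mathbb E\phi_k(\tau_k)$. The $s_k$ are bounded away from zero, so $\tau_k\to\infty$ almost surely. Summation and bounded convergence yield

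$$\|u^\infty-w^\infty\|^2\le\sum_ks_k\,\mathbb E\big(\gamma\|e^k\|^2-2\|e^k-e(w(\tau_{k+1}))\|^2\big). \tag{11}$$

Dropping the negative terms and using (6), we get (8) with the first entry of the maximum.

For the second entry, use the inequality $\gamma\|a\|^2-2\|a-b\|^2\le\frac{2\gamma}{2-\gamma}\|b\|^2$ and apply (10) to $\psi(t)=\int_0^t\|e(w)\|^2$. The right side of (11) is then at most $\frac{2\gamma}{2-\gamma}\int_0^\infty\|e(w)\|^2$. Now use (7). □

**Theorem 2.** *The map $\Psi=(1-\frac\gamma2)w^\infty+\frac\gamma2P_{\Omega^*}$ is a nonexpansive retraction onto $\Omega^*$, and for every $u^0$,*

$$\|u^\infty-\Psi(u^0)\|\le\sqrt{\gamma/2}\;\operatorname{dist}(u^0,\Omega^*). \tag{12}$$

**Proof.** Both $w^\infty$ and $P_{\Omega^*}$ are nonexpansive retractions onto the convex set $\Omega^*$, and hence so is $\Psi$. With $u^*=P_{\Omega^*}(u^0)$, convexity and (8) give

$$\|u^\infty-\Psi(u^0)\|^2\le(1-\tfrac\gamma2)\|u^\infty-w^\infty\|^2+\tfrac\gamma2\|u^\infty-u^*\|^2\le\tfrac\gamma2\|u^0-u^*\|^2.\qquad\square$$

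## 4. An example

In the example, a slowly rotating *source* initially holds almost all of $\|u\|^2$. The common step length transfers the fraction $\gamma/2$ of this quantity to whichever of $m$ *receivers* has been given a tiny nonzero value. A linear constraint then moves it into a *store*, where it stays. A further block, the *driver*, will select the receiver in Section 5.

**Lemma 2.** *Let $A,Q$ be square matrices such that $H=A+Q$ is symmetric and $A-I$, $A^TQ$ are positive semidefinite. Suppose that $H-A^TA=BB^T$, where $B$ has full row rank or has no columns. Put $V=\binom{A}{B^T}$ and $E=\binom I0$. Then $V^TV=H$, and rational operations produce a positive semidefinite $M$ with*

$$MV=EQ,\qquad(I+M^T)E=V.$$

**Proof.** If $B$ has no columns, take $M=A^T-I$. Otherwise the columns of $(E,V)$ are independent. Let the columns of $Z$ be a basis of their orthogonal complement. Put $Y=(E,V,Z)$ and define $M$ by

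$$Y^TMY=\begin{pmatrix}A^T-I&Q&0\\-Q^T&A^TQ&0\\0&0&I\end{pmatrix}.$$

This matrix is positive semidefinite. Its second block column equals $Y^TEQ$, and its first block row equals $(V-E)^TY$. These are the two required identities. □

Take $q=0$ and $\Omega=\Omega_0\times\mathbb R^{n'}$, where $\Omega_0$ constrains the coordinates belonging to the rows of $A$. For $u=V\zeta$, Lemma 2 gives $e(u)=E\bar e$ and $d(u)=V\bar e$, where

$$\bar e=A\zeta-P_{\Omega_0}[(A-Q)\zeta].$$

The range of $V$ is thus invariant. On it the flow is $\zeta'=-\bar e$, and the algorithm is

$$\zeta^{k+1}=\zeta^k-s_k\bar e^k,\qquad s_k=\gamma\frac{\|\bar e^k\|^2}{(\bar e^k)^TH\bar e^k},\qquad\|u\|^2=\zeta^TH\zeta. \tag{13}$$

These formulas also hold for direct sums of such constructions.

**Parameters.** Fix $m\ge2$ and $\varepsilon>0$. Choose rational $c$ and $\mu>0$ with

$$1<c<2,\qquad\gamma c\le g:=1+\mu^2\le2c.$$

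Choose $0<\varphi<\pi/4$ with rational sine and cosine such that

$$4\sin\varphi+\big(8\gamma\sin\varphi/(2-\gamma)\big)^{1/2}<\varepsilon. \tag{14}$$

Let $W$ be a rational square matrix, and let $\ell_1,\dots,\ell_m$ be rational linear forms on its domain. Take a rational $\lambda>0$ so small that $\lambda\|W\|\le\frac12$ and, for $A_0=c(I+\lambda W)$, the matrices

$$A_0-I,\qquad A_0^T(2cI-A_0),\qquad 2cI-A_0^TA_0$$

are positive definite. Finally, for a small rational $\omega>0$, put

$$b=\omega^{-4},\qquad\nu=\omega^5,\qquad\delta=2\omega^8.$$

The symbols $O$ and $o$ refer to $\omega\to0$ with the earlier choices fixed. We write $v_l$ for the $l$th unit vector, and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

**The blocks.** The matrix $H$ is block diagonal, and $Q=H-A$. The driver has variable $\xi$, diagonal blocks $A_0$ in $A$ and $2cI$ in $H$, and the nonnegative orthant as its constraint set. Its part of $\bar e$ is $c(\xi-\lambda|W\xi|)$, with absolute values taken componentwise.

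Every other block has a variable $(\zeta_1,\zeta_2)$ and diagonal blocks

$$A=\begin{pmatrix}\alpha I-K&-\beta I\\\beta I&\alpha I+K\end{pmatrix},\qquad H=GI,\qquad K^T=-K.$$

In $\Omega_0$, the first half of its coordinates is free and the second half is fixed at zero. The symmetric part of this $A$ is $\alpha I$, and

$$A^TA=(\alpha^2+\beta^2)I+\operatorname{diag}(K^TK,K^TK).$$

Taken alone, the block has

$$\bar e=(S\otimes I+I\otimes K)\zeta,\qquad S=\begin{pmatrix}G-\alpha&\beta\\\beta&\alpha\end{pmatrix}.$$

We use one source, $m$ receivers and $m$ stores:

| Block | $K$ | $\alpha$ | $\beta$ | $G$ |
|---|---|---|---|---|
| source | $\omega_0J$, where $\omega_0=\frac{2\mu\omega}{1+\omega^2}$ | $1$ | $\mu\frac{1-\omega^2}{1+\omega^2}$ | $g$ |
| receiver | $iI+\nu J$ on $\mathbb C^2$ | $1+\delta$ | $(1-\delta)b$ | $(1-\delta)(1+b^2)+4\delta$ |
| store | the scalar $0$ | $1$ | $b$ | $1+b^2$ |

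Here $x\in\mathbb R^4$ is identified with $(x_1+ix_2,x_3+ix_4)\in\mathbb C^2$.

There are two connections for each $j$. First, in the rows of receiver $j$ and the columns of the driver, $A$ contains the map

$$\xi\mapsto\frac{\nu\ell_j(\xi)}{1+b^2}\binom{v_1}{bv_1}. \tag{15}$$

Second, $\Omega_0$ includes the constraint

$$\cos\varphi\cdot(\text{third free coordinate of receiver }j)+\sin\varphi\cdot(\text{free coordinate of store }j)\ge-\omega. \tag{16}$$

Let $f_j\ge0$ be the amount by which $(A-Q)\zeta$ violates (16). This constraint adds $-f_j(\cos\varphi,\sin\varphi)$ to the two corresponding coordinates of $\bar e$.

**Verification of Lemma 2.** The source and the stores have $H=A^TA$ and $\alpha=1$, so the lemma applies to them with empty $B$. For a receiver,

$$S=2\delta I+(1-\delta)\binom b1(b,1),\qquad\delta G\to2,\qquad G\alpha-\alpha^2-\beta^2=\det S\to4.$$

Its diagonal blocks in $H-A^TA$ and in the symmetric part of $A^TQ$ therefore tend to $I$ and $3I$. The map (15) has norm $O(\nu/b)$, so it changes these two matrices by $O(\nu b)=o(1)$. In the symmetric part of $A-I$, the receiver has the block $\delta I$, and $\nu/b=o(\sqrt\delta)$. Hence, for small $\omega$, all three matrices are positive definite for the driver and receivers together. A rational $B$ exists by an $LDL^T$ factorization and the four-square theorem.

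**Coordinates.** In a receiver or store, call $\zeta_1-b\zeta_2$ the *slow part* and $b\zeta_1+\zeta_2$ the *fast part*. This change of variables is $\sqrt{1+b^2}$ times an orthogonal map. Denote the parts by $x,\tilde x$ in a receiver and by $y,\tilde y$ in a store. The corresponding parts of $\bar e$ are

$$\begin{array}{lll}&\text{slow}&\text{fast}\\ \text{receiver:}&(2\delta I+K)x-\nu\ell_j(\xi)v_1-f_j\cos\varphi\,v_3,\quad&((G-2\delta)I+K)\tilde x-bf_j\cos\varphi\,v_3,\\ \text{store:}&-f_j\sin\varphi,&(1+b^2)\tilde y-bf_j\sin\varphi.\end{array} \tag{17}$$

A receiver contributes $(1+O(\delta))(\|x\|^2+\|\tilde x\|^2)$ to $\|u\|^2$. If $\|u\|=O(1)$, its variable is $O(1/b)$, and so

$$\text{its free and fixed coordinates in }u\text{ are }x+O(\omega^4)\text{ and }\tilde x+O(\omega^4). \tag{18}$$

The coordinates of a store in $u$ are exactly $y$ and $\tilde y$. Let $a_j$ be the unit vector of the coordinate $y$ of store $j$. By (17), $ya_j\in\Omega^*$ for all $y\ge0$. In particular, $0\in\Omega^*$.

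Since $H\succeq gI$, we have $s_k\le\gamma/g\le1/c$. The driver obeys

$$\xi^{k+1}=\theta_k\xi^k+(1-\theta_k)\lambda|W\xi^k|,\qquad\theta_k=1-cs_k\in[0,1). \tag{19}$$

Thus $\|\xi^{k+1}\|\le(1-s_k/2)\|\xi^k\|$, and

$$\sum_ks_k\|\xi^k\|\le2\|\xi^0\|. \tag{20}$$

Let $z$ be the source variable, let $X=g\|z\|^2$, and let $r$ be the norm of the source's part of $\bar e$. Its matrix $S$ has trace $g$ and determinant $\omega_0^2$. Hence $R=S\otimes I+I\otimes K$ satisfies

$$R^TR=(S^2+\omega_0^2I)\otimes I=gS\otimes I.$$

It follows that $gz^TRz=r^2$ and $\|I-s_kR\|\le1$, and that

$$X_{k+1}=X_k-s_k(2-gs_k)r_k^2,\qquad r_{k+1}\le r_k,\qquad r_k^2\ge\omega_0^2X_k/g. \tag{21}$$

The *standard value* $z=g^{-1}(v_1,-\mu v_1)$ has $X=1$ and $r=O(\omega)$.

**Lemma 3.** *Fix $j$, and suppose that a run of (13) has the following properties.*

(a) *$X_0=1+o(1)$, $r_0=O(\omega)$ and $\|\xi^0\|\le\omega$.*

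(b) *Initially all receivers and stores vanish, except that receiver $j$ has slow part $\sigma v_1$, where $\exp(-O(1/\omega))\le\sigma\le\omega$.*

(c) *$\nu\|\ell_j\|\|\xi^0\|\le\sigma/8$, and $\ell_{j'}(\xi^k)=0$ for all $k$ and all $j'\ne j$.*

*Then $\|u^\infty-\sqrt{\gamma/2}\,a_j\|\le\varepsilon$ for all sufficiently small $\omega$.*

**Proof.** By (6), $\|u^k\|\le\|u^0\|=1+o(1)$. Let $t_k=s_0+\dots+s_{k-1}$, and let $k_1$ be the first index with $t_k\ge\omega^{-3}$. Below, $x$ and $y$ refer to receiver $j$ and store $j$.

*Step 1: all $f_{j'}$ vanish for $k\le k_1$.* Suppose that they vanish before step $k$. By (17), the stores, the fast parts and the other receivers are still zero at step $k$. For $l<k$,

$$x^{l+1}=\pi_l\big(I-(s_l\nu/\pi_l)J\big)x^l+s_l\nu\ell_j(\xi^l)v_1,\qquad\pi_l=1-2\delta s_l-is_l.$$

Put $\Pi_l=\pi_0\cdots\pi_{l-1}$. Then $|\Pi_l|\ge1-2\delta t_l=1-o(1)$. Each product of consecutive matrices $I-(s_l\nu/\pi_l)J$ equals $I+O(\nu t_k)=I+O(\omega^2)$. By (20) and (c),

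$$\sum_{l<k}s_l\nu|\ell_j(\xi^l)|/|\Pi_{l+1}|\le\sigma/3.$$

Solving the recursion gives

$$x^k=\sigma\Pi_k\big(\varsigma_kv_1+O(\omega^2)\big),\qquad\varsigma_k\in\mathbb C,\quad|\varsigma_k-1|\le\tfrac13. \tag{22}$$

Since $x^k$ is bounded, $\sigma|\Pi_k|=O(1)$ and $x_3^k=O(\omega^2)$. The free coordinates of $Q\zeta^k$ in the receiver are those of $\bar e$ without the term in $f_j$, and are $O(\omega^8)$ by (17). By (18), the left side of (16) at $(A-Q)\zeta^k$ is $O(\omega^2)$. Thus $f_j=0$ at step $k$. For $j'\ne j$ that left side is zero, which completes the induction.

*Step 2: the transfer.* All sums in this step run over $k<k_1$. We have $|\pi_k|^2\ge(1-2\delta s_k)^2(1+s_k^2)$ and $s_k\le1$. Therefore $|\Pi_{k_1}|=O(1/\sigma)$ implies $\sum s_k^2=O(1/\omega)$, and so $\sum s_k^2r_k^2=O(\omega)$. By (21),

$$X_{k_1}\le X_0\exp\big(-(2-\gamma)\omega_0^2t_{k_1}/g\big)=o(1).$$

Summing the identity in (21) now gives

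$$\sum s_kr_k^2=\tfrac12+o(1).$$

By (13),

$$\|u^{k+1}\|^2=\|u^k\|^2-2s_k(\zeta^k)^TH\bar e^k+\gamma s_k\|\bar e^k\|^2.$$

By (17) and the skew symmetry of $K$, both $(\zeta^k)^TH\bar e^k$ and $\|\bar e^k\|^2$ equal $r_k^2+O(\|\xi^k\|+\delta)$. Using (20) and $\delta t_{k_1}=o(1)$, we obtain

$$\|u^{k_1}\|^2=1-\tfrac{2-\gamma}2+o(1)=\tfrac\gamma2+o(1). \tag{23}$$

Set the source and driver in $\zeta^{k_1}$ to zero, and let $\hat u$ be the resulting point. Then $\|\hat u-u^{k_1}\|=o(1)$. The estimate in Step 1 gives $f_j=0$ at $\hat u$ as well, so $\|d(\hat u)\|=O(1)$.

*Step 3: the flow from $\hat u$.* Only receiver $j$ and store $j$ move. Both have $G\ge b^2/2$, and $\|d(w)\|$ does not increase, so $\|e(w)\|=O(\omega^4)$. Since $w-e(w)\in\Omega$, (18) shows that the fast parts are $O(\omega^4)$ and that

$$x_3\cos\varphi+y\sin\varphi\ge-O(\omega). \tag{24}$$

When $f_j>0$, the point $w-e(w)$ satisfies (16) with equality, so the left side of (24) is $O(\omega)$ in absolute value. By (17),

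$$x'=-(2\delta I+K)x+f_j\cos\varphi\,v_3,\qquad y'=f_j\sin\varphi.$$

As $0\le y\le\|\hat u\|\le1$, we have $\int_0^\infty f_j\le1/\sin\varphi$. Moreover,

$$\tfrac12(\|x\|^2+y^2)'=-2\delta\|x\|^2+f_j(x_3\cos\varphi+y\sin\varphi).$$

Hence $\|x\|^2+y^2=\gamma/2+o(1)$ throughout $[0,\omega^{-6}]$.

This interval contains $\lfloor1/(2\omega)\rfloor$ consecutive intervals of length $2/\nu$. On one of them, starting at $t_*$ say, $\int f_j=O(\omega)$. There

$$x(t_*+t)=\exp(-it)\exp(-\nu tJ)\,x(t_*)+o(1).$$

At $t=0$ or at $t=\pi/(2\nu)$, the second complex component of the leading term has modulus at least $\|x(t_*)\|/\sqrt2$. Within the next $2\pi$ time units, $x_3$ therefore falls to at most $-\|x(t_*)\|/\sqrt2+o(1)$. By (24), $\|x(t_*)\|\le2\sin\varphi+o(1)$.

So $w(t_*)$ is within $2\sin\varphi+o(1)$ of the solution $y(t_*)a_j$, and $y(t_*)$ is within $2\sin\varphi+o(1)$ of $\sqrt{\gamma/2}$. By (7) and the nonexpansiveness of $w^\infty$,

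$$\|w^\infty(u^{k_1})-\sqrt{\gamma/2}\,a_j\|\le4\sin\varphi+o(1).$$

Apply Theorem 1 with starting point $u^{k_1}$ and $u^*=0$. With (23), it gives

$$\|u^\infty-w^\infty(u^{k_1})\|^2\le\frac{8\gamma\sin\varphi}{2-\gamma}+o(1).$$

The assertion follows from (14). □

**Passage to (LCP).** The algorithm commutes with rigid changes of coordinates. Rotate each pair of coordinates in (16) so that $\Omega$ becomes a product of sets $\mathbb R$, $\mathbb R_+$, $[-\omega,\infty)$ and $\{0\}$. Take a rational $\Lambda\ge2\|I-M\|$. Replace each factor $\mathbb R$ by $[-\Lambda,\infty)$. Replace each factor $\{0\}$ by $\mathbb R_+$, and set the corresponding entry of $q$ to $\Lambda$.

These replacements leave $e$ unchanged on the ball $\|u\|\le2$, which contains the solution $0$ and all our runs. A translation now turns $\Omega$ into the nonnegative orthant. We write $u^*$ for the image of $0$ and keep the names $a_j$ for the rotated vectors.

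**Theorem 3.** *Let $0<\gamma<2$, $m\ge2$ and $\varepsilon>0$. There is an $n$ with the following property. For every $\eta>0$ there are a rational monotone (LCP) in $\mathbb R^n$, a solution $u^*$, orthonormal vectors $a_1,\dots,a_m$, and $m$ starting points within $\eta$ of one another, such that the $j$th run satisfies*

$$\|u^0-u^*\|\le1+\varepsilon,\qquad\|u^\infty-u^*-\sqrt{\gamma/2}\,a_j\|\le\varepsilon. \tag{25}$$

*Consequently, for every $\kappa<\sqrt{\gamma/2}$ and every $C>0$, there is a monotone (LCP) for which no $C$-Lipschitz map $\Psi$ satisfies (12) with the factor $\kappa$.*

**Proof.** Take $W=0$, $\ell_j=0$, $\xi^0=0$, the standard source value and $\sigma=\omega$. The $m$ starting points of Lemma 3 differ by $O(\omega)$, which proves the first assertion.

Averaging squared distances shows that every point $v$ satisfies

$$\max_j\|v-u^*-\sqrt{\gamma/2}\,a_j\|\ge\sqrt{\tfrac\gamma2\big(1-\tfrac1m\big)}. \tag{26}$$

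Choose $m$ and $\varepsilon$ such that

$$\kappa(1+\varepsilon)+\varepsilon<\sqrt{\tfrac\gamma2\big(1-\tfrac1m\big)}. \tag{27}$$

If such a map $\Psi$ existed, its value at the first starting point would be within $\kappa(1+\varepsilon)+\varepsilon+C\eta$ of all $m$ points in (26). This is impossible for small $\eta$. □

## 5. Complexity

Theorem 3 leaves open the possibility of an easily computed prediction that is not Lipschitz continuous. Fix a rational $0<\gamma<2$ and a number $\kappa>0$, and consider the following problem.

**LIM$(\gamma,\kappa)$.** Given a solvable monotone (LCP) and a point $u^0$, with rational data of total binary length $L$, find a rational $v$ with

$$\|v-u^\infty\|\le\kappa\operatorname{dist}(u^0,\Omega^*).$$

Here $u^\infty$ is the limit of (4) in exact arithmetic. Algorithms are deterministic Turing machines, and the output counts towards their space.

**Theorem 4.** *LIM$(\gamma,\kappa)$ is solvable in time $2^{\operatorname{poly}(L)}$. If $\kappa>\sqrt{\gamma/2}$, it is solvable in polynomial space.*

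**Proof.** We use the standard size and sensitivity bounds for linear programs [13, Chapter 10]. We may assume $e(u^0)\ne0$. Then $D=\operatorname{dist}(u^0,\Omega^*)$ lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. We first show that

$$\operatorname{dist}(u,\Omega^*)\le2^{\operatorname{poly}(L)}\|e(u)\|\quad\text{whenever }\operatorname{dist}(u,\Omega^*)\le D. \tag{28}$$

Since $e(u)=\min(u,Mu+q)$, there is an index set $\mathcal I$ for which $(u,t)=(u,\|e(u)\|_\infty)$ satisfies

$$t\ge0,\quad u\ge-t\mathbf 1,\quad Mu+q\ge-t\mathbf 1,\quad u_l\le t\ (l\in\mathcal I),\quad(Mu+q)_l\le t\ (l\notin\mathcal I).$$

If this system has solutions with $t=0$, they belong to $\Omega^*$, and Hoffman's bound gives (28). Otherwise its least feasible $t$ is at least $2^{-\operatorname{poly}(L)}$, and (28) follows from the bound on $D$.

By (6) and (7), an iterate or a point of the flow is at most twice as far from its limit as from $\Omega^*$. By (6), (7) and (28), any fixed fraction of $D$ is therefore reached as an error after $2^{\operatorname{poly}(L)}$ iterations, or after that much flow time.

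The map $e\mapsto\|e\|^2(I+M^T)e/\|(I+M^T)e\|^2$ has derivative of norm at most $2+\|I+M\|$ away from zero, and extends continuously to zero. So the iteration (4) has Lipschitz constant $2^{\operatorname{poly}(L)}$. Running it with $2^{\operatorname{poly}(L)}$ digits proves the first assertion.

By (5), an Euler step for the flow is nonexpansive if its length is at most $\|I+M\|^{-2}$. Discretization and rounding errors thus only add up. Steps of length $2^{-\operatorname{poly}(L)}$ with $\operatorname{poly}(L)$ digits give $w^\infty(u^0)$ to within $(\kappa-\sqrt{\gamma/2})D$ in polynomial space. The point $P_{\Omega^*}(u^0)$ is found by projecting onto each of the above polyhedra with $t=0$ in turn. Theorem 2 finishes the proof. □

For the lower bound we let the driver compute. We borrow the encoding of stacks from Siegelmann and Sontag [14]; see also [10]. The simulation must tolerate the variation of the step length.

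**Lemma 4.** *Let $\frac12<\gamma<2$ be rational and $\varepsilon>0$. Let $F$ map binary strings to $\{1,\dots,m\}$ and be computable in time $2^{O(N)}$ on strings of length $N$. There are a dimension $n$ and a polynomial-time algorithm which, from a string $\mathsf w$ of length $N$, produces a monotone (LCP) in $\mathbb R^n$, a point $u^0$, a solution $u^*$ and orthonormal vectors $a_1,\dots,a_m$. All these data are rational of length $O(N)$, and (25) holds with $j=F(\mathsf w)$.*

**Proof.** Choose a rational $\mu$ with $\max(1,\gamma)<g<2\gamma$, and put $c=g/\gamma$.

*The machine.* Using two stacks per tape and encoded bottom markers, we compute $F$ in time $2^{O(N)}$ by a machine with finitely many binary stacks, none of which becomes empty. Each state inspects one stack. Depending on the top symbol $\mathsf s$, the machine replaces that symbol by a word $\mathsf v$ of length at most two and changes state. There are $m$ halting states, one for each output, and they leave the configuration unchanged.

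Encode a word, read from the top, by $\langle\mathsf v\rangle=\sum_{l\ge1}(2\mathsf v_l+1)4^{-l}$. A stack with top symbol $0$ has its code in $[\frac14,\frac12)$, and one with top symbol $1$ has it in $[\frac34,1)$. The code $\chi(C)$ of a configuration $C$ consists of a coordinate $\chi_0=1$, the unit vector of the state, and the stack codes. Let

$$\mathcal B(C)=\{\chi:\ \chi_0=1,\ \|\chi-\chi(C)\|_\infty\le\tfrac1{32}\}.$$

For a transition $\tau$, let $\chi_{\rm state}$ and $\chi_{\rm stack}$ be the coordinates of its state and of the stack it inspects. Define a linear map $T_\tau$ as follows. It sets the state part to $\chi_0$ times the unit vector of the new state, replaces $\chi_{\rm stack}$ by

$$\langle\mathsf v\rangle\chi_0+4^{-|\mathsf v|}\big(4\chi_{\rm stack}-(2\mathsf s+1)\chi_0\big),$$

and keeps the other coordinates. Put

$$b_\tau(\chi)=\chi_{\rm state}-\chi_0+(2\mathsf s-1)(\chi_{\rm stack}-\tfrac58\chi_0).$$

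On $\mathcal B(C)$ we have $\|T_\tau\chi\|_\infty\le4$. Also $b_\tau\ge\frac1{16}$ there if $\tau$ applies to $C$, and $b_\tau\le-\frac1{16}$ otherwise.

The vector $[t,v]:=\frac12(|t\mathbf 1+v|-|t\mathbf 1-v|)$ equals $\operatorname{sign}(t)v$ when $|t|\ge\|v\|_\infty$. Hence

$$\Phi(\chi)=\tfrac12\sum_\tau\big([4\chi_0,T_\tau\chi]+[64b_\tau(\chi),T_\tau\chi]\big)$$

agrees on $\mathcal B(C)$ with the map $T_\tau$ that applies to $C$. It has the form $\Phi(\chi)=U_2|U_1\chi|$ with rational matrices $U_1,U_2$.

Take $W=U_1U_2$, and let $\ell_j(\xi)$ be the coordinate of $U_2\xi$ belonging to halting state $j$. Put $\Gamma=\max\{\|U_1\chi\|:\|\chi\|_\infty\le2\}$. In addition to the earlier conditions on $\lambda$, require $\lambda\le\frac18$ and $48\lambda\Gamma\|\ell_j\|\le1$ for all $j$.

*The run.* Let $C_{-1},C_0,C_1,\dots$ be the computation on $\mathsf w$. Let $C_T$ be its first halting configuration, where we may assume $T\ge1$. Let $h=O(N)$ bound the stack heights in $C_0$. Take $\omega$ sufficiently small, with $\max(T,4^h)\le1/\omega$. Start with the standard source value, zero receivers and stores, and

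$$\xi^0=\omega^4|U_1\chi(C_{-1})|.$$

Write $U_2\xi^k=p_k\chi^k$ with $\chi^k_0=1$, so that $p_0=\omega^4$ and $\chi^0=\chi(C_0)$. As long as $\chi^k\in\mathcal B(C_k)$, (19) gives

$$p_{k+1}=(\theta_k+(1-\theta_k)\lambda)p_k,\qquad\chi^{k+1}=(1-\eta_k)\Phi(\chi^k)+\eta_k\chi^k, \tag{29}$$

where $\eta_k=\theta_kp_k/p_{k+1}\le\min(1,\theta_k/\lambda)$. Likewise, $\xi^{k+1}/p_{k+1}$ is a convex combination of $\xi^k/p_k$ and $|U_1\chi^k|$, so $\|\xi^k\|\le\Gamma p_k$. By (29), the coordinate of a state that has not yet been visited is exactly zero.

We show by induction that $\chi^k\in\mathcal B(C_k)$ and $p_k\le\omega^44^{-k}$ for $k\le T+1$. Suppose this holds up to some $k\le T$. Then the receivers and stores are still zero, and all $f_j$ vanish. By (21), $X_k=1-O(\omega)$, and $r_k$ is at least a constant times $\omega$. The blocks other than the source contribute $O(p_k^2)$ to $\bar e^TH\bar e$. Since $g=\gamma c$,

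$$\theta_k=\frac{\bar e^T(H-gI)\bar e}{\bar e^TH\bar e}=O(p_k^2/\omega^2)=O(\omega^616^{-k}).$$

In particular $\theta_k\le\lambda$, and so $\lambda p_k\le p_{k+1}\le2\lambda p_k\le p_k/4$.

The map $\Phi$ resets the state coordinates exactly, so their new error is at most $2\eta_k$. For a stack, multiply the error of its coordinate by $4^{\text{height}}$. The applicable $T_\tau$ preserves this weighted error, and (29) adds at most $2\eta_k4^{h+k+1}$ to it. These additions sum to $O(\omega^5)<\frac1{32}$. This completes the induction, with constants independent of $\mathsf w$.

The map $\Phi$ sends the convex set $\mathcal B(C_T)$ into itself. Thus (29) holds for all later $k$, whatever the step lengths are. With $j=F(\mathsf w)$, it follows that $\ell_{j'}(\xi^k)=0$ for all $k$ and all $j'\ne j$.

At step $T+1$, receiver $j$ has slow part $\sigma v_1$, where

$$\omega\ge\sigma=s_T\nu\ell_j(\xi^T)\ge\nu p_T/3\ge\omega^9\lambda^{1/\omega}/3.$$

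Also $\nu\|\ell_j\|\|\xi^{T+1}\|\le6\lambda\Gamma\|\ell_j\|\sigma\le\sigma/8$. So Lemma 3 applies to the run from step $T+1$, and (25) follows.

*The size of the data.* Put $\omega=1/(N_0+t^2)$ with a large fixed integer $N_0$. The driver–receiver part of $H-A^TA$ is a matrix over $\mathbb Q(t)$ that is positive definite for every real $t$. The pivots of its $LDL^T$ factorization are therefore positive on $\mathbb R$. Every polynomial in $\mathbb Q[t]$ that is nonnegative on $\mathbb R$ is a sum of five squares in $\mathbb Q[t]$ [12]. Apply this to the product of the numerator and denominator of each pivot, in lowest terms. We obtain a fixed matrix $B$ over $\mathbb Q(t)$ without real poles.

Now take $t=2^{C_1N}$ with a large fixed integer $C_1$. All data result from a bounded number of rational operations on $t$, and so have length $O(N)$. □

**Theorem 5.** *Let $\frac12<\gamma<2$ be rational and $0<\kappa<\sqrt{\gamma/2}$. There are $n$ and $c_0>0$, depending only on $\gamma$ and $\kappa$, such that the following hold for LIM$(\gamma,\kappa)$ restricted to dimension at most $n$.*

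(i) *No algorithm solves it in time $O(2^{c_0L})$.*

(ii) *No algorithm solves it in polynomial space, unless PSPACE = EXPTIME.*

**Proof.** Choose $m=2^r$ and $\varepsilon$ satisfying (27). Let $v$ be a valid answer for the instance that Lemma 4 builds from $\mathsf w$, and let $j$ minimize $a_j^T(v-u^*)$. This index attains the maximum in (26). By (25) and (27), $j\ne F(\mathsf w)$. An algorithm for LIM thus yields an *avoider* for $F$, that is, an algorithm which always names an element of $\{1,\dots,m\}$ different from $F(\mathsf w)$.

(i) Define $F(\mathsf w)$ as follows. Read $\mathsf w$ as a padded description of a Turing machine, and run that machine on $\mathsf w$ for $2^{|\mathsf w|}$ steps. Return its output if this lies in $\{1,\dots,m\}$, and return $1$ otherwise. This takes time $2^{O(N)}$.

The instances have length $L=O(N)$. For small $c_0$, an $O(2^{c_0L})$ algorithm would therefore give an avoider that uses at most $2^N$ steps for large $N$. On a sufficiently long description $\mathsf w$ of itself, this avoider would output $F(\mathsf w)$, a contradiction.

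(ii) Let $\mathcal L$ be an EXPTIME-complete language, padded so that it is decidable in time $2^{O(N)}$. Let $F$ return the $r$ membership bits of $r$ strings of equal length $N$. Suppose that $F$ has a polynomial-space avoider. We show by induction on $r$ that $\mathcal L$ is decidable in polynomial space with polynomial advice, even if the avoider itself uses such advice. The argument follows the one known for membership comparable sets [16]. The case $r=1$ is immediate.

For $r>1$, start with $\mathcal S=\{0,1\}^N$. Say that an $(r-1)$-tuple *settles* $\mathsf w$ if the avoider, applied to this tuple followed by $\mathsf w$, gets the first $r-1$ bits right. Its last bit is then wrong, which determines whether $\mathsf w\in\mathcal L$.

While $\mathcal S$ is nonempty and some tuple settles at least $2^{-r}|\mathcal S|$ members of $\mathcal S$, add that tuple and its true bits to the advice, and remove those members. There are $O(N)$ rounds. If $\mathcal S$ becomes empty, we are done.

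Otherwise, take any $(r-1)$-tuple and let $\mathsf w$ range over $\mathcal S$. The most frequent value of the first $r-1$ output bits occurs at least $2^{1-r}|\mathcal S|$ times, so it is false. It can be found in polynomial space from the advice. This gives an avoider for $r-1$ strings and completes the induction.

Hence EXPTIME $\subset$ PSPACE/poly. By a theorem of Karp and Lipton [8], this inclusion implies EXPTIME = PSPACE. □

## 6. Extensions and conclusions

If $\kappa<\frac12\sqrt\gamma$ in Theorem 5, then (27) allows $m=2$. An avoider then computes $F$, and a single instance of LIM decides an EXPTIME-complete question.

The difficulty comes from the adaptive step length. By (5), the iteration $u\mapsto u-sd(u)$ with constant $0<s<2/\|I+M\|^2$ is nonexpansive. So is the modified scheme $u\mapsto u-\gamma(I+M)^{-1}e(u)$ of [7], in the norm $\|(I+M)u\|$. For these two schemes the limit itself is a nonexpansive function of $u^0$ in the respective norm.

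Our examples use matrices of large norm, and they rely on the fast parts remaining exactly zero during the transfer. They are statements about the exact method and make no claim about floating-point runs. We have not treated the variant in [7] that projects each iterate onto $\Omega$.

Theorems 2 and 3 determine the best constant for all $0<\gamma<2$. Theorem 5 covers the recommended range $1\le\gamma<2$, but we do not know whether it extends to $\gamma\le\frac12$. We also leave open whether, in fixed dimension, errors above $\sqrt{\gamma/2}$ are attainable in polynomial time.
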